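# TRUST-REGION INTERIOR-POINT ALGORITHMS WITH CONJUGATE-GRADIENT STEPS FOR LEAST SQUARES: THE EXACT RANGE OF SCALING EXPONENTS AND AN EXPONENTIAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two trust-region interior-point algorithms of Dennis and Vicente are globally convergent for every scaling exponent $p\ge\frac12$ if the initial level set is compact. We determine what remains without compactness when the objective is a linear least-squares function, the Hessian is exact, and the steps come from their conjugate-gradient algorithm with relative tolerance at most $\frac14$. The objective values tend to the minimum for all such problems and all strictly feasible starting points if and only if $\frac12\le p\le1$. There is one nonnegative least-squares problem on which, for every $p>1$, both algorithms escape to infinity from an open set of starting points and never approach the optimal value. For $p=1$, the exponent that Dennis and Vicente implemented, reaching tolerance $\epsilon$ can take $\exp(\Omega(1/\epsilon))$ iterations, in fixed dimension and with bounded data and starting points.

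**Keywords.** trust-region methods, affine scaling, truncated conjugate gradients, nonnegative least squares, lower bounds.

**AMS subject classification.** 65K05, 90C20, 90C51, 90C60

## 1. Introduction

We study the problem

$$\text{minimize } f(x)=\tfrac12\|Mx-h\|^2\quad\text{subject to } a\le x\le b, \tag{1}$$

where $M\neq0$, $a<b$, and the bounds may be infinite. Its minimum is always attained, but its level sets can be unbounded. The scaling of Coleman and Li [2] is the diagonal matrix with entries

$$D(x)_{ii}=\begin{cases}b_i-x_i&\text{if }(\nabla f(x))_i<0\text{ and }b_i<\infty,\\ x_i-a_i&\text{if }(\nabla f(x))_i\ge0\text{ and }a_i>-\infty,\\ 1&\text{otherwise.}\end{cases}$$

Dennis and Vicente [3] use $D(x)^p$ in two trust-region interior-point (TRIP) algorithms, one with a scaled and one with an unscaled trust region. For general smooth $f$ with a compact level set, they prove that $D(x_k)^p\nabla f(x_k)\to0$ whenever $p\ge\frac12$. The exponent of Coleman and Li is $\frac12$, and the experiments in [3] use $p=1$.

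One might expect compactness to be a mere convenience, at least for (1). The gradient is globally Lipschitz, the model is exact, and no step is rejected. We show that this expectation is wrong. For both algorithms, with the exact Hessian and the conjugate-gradient steps of [3] as specified in Section 2, we prove three results.

1. On a fixed nonnegative least-squares problem, for each $p>1$ there is an open set of starting points from which $\|x_k\|\to\infty$ and $f(x_k)>\min f+\frac18$ for all $k$ (Theorem 4.1).
2. For $p=1$, there are nonnegative least-squares problems of fixed dimension, with bounded $\|M\|$, $\|h\|$ and $\|x_0\|$, that require $\exp(\Omega(1/\epsilon))$ iterations. The starting points again form an open set (Theorem 4.2).
3. For $\frac12\le p\le1$, we have $f(x_k)\to\min f$ on every problem (1), with an explicit iteration bound (Theorem 5.1). This fails for $0<p<\frac12$ (Theorem 4.3).

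Several earlier examples are related. Heinkenschloss, Ulbrich and Ulbrich [6] show that degeneracy can spoil the fast local convergence of the Coleman–Li method. Cartis, Gould and Toint [1] construct nonconvex functions on which standard unconstrained methods need essentially $\epsilon^{-2}$ iterations. Trust-region methods with growing model Hessians are studied by Powell [9] and by Diouane, Habiboullah and Orban [4], who obtain exponential complexity when the growth is linear. In those works the growth of the model is a hypothesis. Here the Hessian is constant and exact, and the algorithm itself makes the scaling grow.

The device of turning a zigzag into a fixed point by rescaling and symmetry comes from the counterexamples of Hall and Vanderbei [5] and Mascarenhas [8] for affine scaling in linear programming. Li, Jiang and Hong [7] use an attracting cycle to obtain an open set of slow instances for the Barzilai–Borwein method. Our upper bound controls step lengths by objective decreases, as in the affine scaling analyses [11, 13], and uses the theorem of Stewart [10] and Todd [12].

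Section 2 states the algorithms and explains the idea of the construction. Section 3 builds an attracting fixed point of a limiting iteration, and Section 4 derives the lower bounds from it. Section 5 contains the convergence result and Section 6 our conclusions. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones. Arithmetic is exact.

## 2. TRIP algorithms and trial steps

### 2.1. The algorithms

Put $H=M^TM$, $g_k=\nabla f(x_k)$, $D_k=D(x_k)$ and $W_k=D_k^{2p}$. With the exact Hessian, actual and predicted decreases agree. Every step is therefore accepted and the radius never decreases. Algorithms 3.1 and 5.1 of [3] then become instances of the following scheme.

**Algorithm 2.1.** Fix $p>0$, $\delta_0>0$, $\sigma\in(0,1)$, $\epsilon\ge0$, $\epsilon_1\in(0,\frac14]$, and $x_0$ with $a<x_0<b$. For $k=0,1,\dots$:

1. Stop if $\|D_k^pg_k\|\le\epsilon$. Otherwise take any $\sigma_k\in[\sigma,1)$, $\delta_k\ge\delta_0$ and $S_k\in\{D_k^p,I\}$.
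2. Set $s^0=0$, $r_0=-g_k$, $d_0=W_kr_0$. For $i=0,1,\dots$:
   - Let $\gamma_i=r_i^TW_kr_i/d_i^THd_i$. Let $\tau$ be the largest number for which $s=s^i+\tau d_i$ satisfies
   $$\|S_k^{-1}s\|\le\delta_k,\qquad\sigma_k(a-x_k)\le s\le\sigma_k(b-x_k). \tag{2}$$
   - If $\gamma_i>\tau$, return $s_k=s^i+\tau d_i$. Otherwise set $s^{i+1}=s^i+\gamma_id_i$ and $r_{i+1}=r_i-\gamma_iHd_i$.
   - If $r_{i+1}^TW_kr_{i+1}\le\epsilon_1^2\,r_0^TW_kr_0$, return $s_k=s^{i+1}$.
   - Set $d_{i+1}=W_kr_{i+1}+(r_{i+1}^TW_kr_{i+1}/r_i^TW_kr_i)\,d_i$.
3. Set $x_{k+1}=x_k+s_k$.

The two algorithms of [3] correspond to $S_k=D_k^p$ and $S_k=I$. The implemented parameters are $p=1$, $\delta_0=1$, $\sigma_k=0.99995$ and $\epsilon_1=10^{-4}$. Our theorems hold for all choices in step 1.

The denominators $d_i^THd_i$ are positive, because $r_i\in\operatorname{range}(M^T)$ and $r_i^Td_i=r_i^TW_kr_i>0$. As usual, the directions $d_i$ are $H$-conjugate, $\gamma_i$ gives the minimizer along $d_i$, and $f$ decreases along the polygonal path through the points $x_k+s^i$.

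### 2.2. Motivation

This subsection is informal and is not used in the proofs. Suppose that a block of variables has size about $R\gg1$. Those with a positive partial derivative have weight about $R^{2p}$ in $W_k$. Suppose that another variable $z$ has weight one and a partial derivative of size $\eta$. If a bound always stops the path on its second segment, the large weights determine the step length, and $z$ moves by only about $\eta R^{-2p}$.

Meanwhile the large variables oscillate with amplitude about $\eta R^{-p}$. On the second segment, a variable can increase even though its partial derivative at $x_k$ is positive. We use this to give the oscillation an outward drift along a null vector of $H$. Then $dz/dR$ is of order $R^{-p}$. The total progress in $z$ is finite for $p>1$ and logarithmic in $R$ for $p=1$.

## 3. A limiting iteration

Let $A$ be a symmetric positive semidefinite matrix of order $N$, and let $V=\operatorname{range}(A)$. Let $\Pi$ be a permutation matrix with $\Pi^2=I$ and $\Pi A=A\Pi$. Let $P$ be a diagonal matrix of zeros and ones, and let $\ell\in\mathbb R^N$. For $v\in V$ put

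$$\mu_0=v^TPv+2,\qquad\mu_1=v^TPAPv,\qquad\mu_2=\|PAPv\|^2.$$

With $u=\alpha v-\beta APv$, consider the linear equations for $(\alpha,\beta)$

$$\ell^Tu=0,\qquad v^TP(v-APu)+2=0. \tag{3}$$

The second equation reads $\alpha\mu_1-\beta\mu_2=\mu_0$. Where this system is nonsingular, it defines smooth functions $\alpha(v)$, $\beta(v)$, $u(v)$ and a map

$$\Phi(v)=\Pi\,(v-APu(v))\in V.$$

Section 4 shows that $\Phi$ describes the rescaled gradient when $R$ is large.

We begin with a positive definite matrix of order four. For $e\ge0$, define the symmetric matrix $F$ by

$$w^TFw=14(w_1+w_2)^2+(w_1-w_2+3w_3-3w_4)^2+\tfrac{35}2(w_3^2+w_4^2)+e(w_1+w_2-w_3-w_4)^2.$$

Let $\Pi_0w=(w_2,w_1,w_4,w_3)$, $P_0=\operatorname{diag}(1,1,1,0)$ and $\ell_0=(\frac{19}2,\frac{15}2,104,2)$. Write $\Phi_0$ for the map defined by $(F,\Pi_0,P_0,\ell_0)$. Put

$$\bar w=(3,1,4,-2),\qquad\bar u=(1,-1,0,-1).$$

For every $e$, direct multiplication gives

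$$\begin{gathered}FP_0\bar w=(70,42,112,-42),\qquad\bar u=2\bar w-\tfrac1{14}FP_0\bar w,\\ FP_0\bar u=(2,-2,6,-6)=\bar w-\Pi_0\bar w,\\ \ell_0^T\bar u=0,\qquad\ell_0^T\bar w=448,\qquad\ell_0^T\Pi_0\bar w=-168,\\ (\mu_0,\mu_1,\mu_2)=(28,700,19208),\qquad(\Pi_0\bar w)^TP_0\bar u=-2.\end{gathered} \tag{4}$$

At $\bar w$, system (3) is $\alpha=28\beta$ and $700\alpha-19208\beta=28$. Its unique solution is $(2,\frac1{14})$, and $\Phi_0(\bar w)=\bar w$.

**Lemma 3.1.** *For all sufficiently small $e>0$, the derivative $\Phi_0'(\bar w)$ has spectral radius less than one.*

*Proof.* We use the coordinates

$$[t_1,t_2,t_3,t_4]=(t_1+t_2,\ t_1-t_2,\ t_3+3t_2,\ t_4-3t_2).$$

For $w=[t]$ and $w'=[t']$, with $w_3=t_3+3t_2$, we have

$$\begin{gathered}FP_0w=[28t_1,\ 2t_2+3w_3,\ \tfrac{35}2w_3,\ 0]+e(2t_1-w_3)[1,0,-1,-1],\\ \Pi_0w=[t_1,-t_2,t_4,t_3],\qquad\ell_0^Tw=17t_1+308t_2+104t_3+2t_4,\\ w^TP_0w'=2t_1t_1'+2t_2t_2'+w_3w_3'.\end{gathered}$$

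Also $\bar w=[2,1,1,1]$, $\bar u=[0,1,-3,2]$ and $FP_0\bar u=[0,2,0,0]$.

Differentiate at $\bar w$ in a direction $w=[t]$. The variations of $\alpha$ and $\beta$ contribute a vector in $\operatorname{span}\{\bar w,FP_0\bar w\}=\operatorname{span}\{\bar w,\bar u\}$. By the first equation in (3), the variation of $u$ is therefore

$$\dot u=\tilde u-r\bar w+r'\bar u,\qquad\tilde u=2w-\tfrac1{14}FP_0w,\qquad r=\ell_0^T\tilde u/448,$$

for some scalar $r'$. Let $[t^\circ]=w-FP_0\dot u$, so that $\Phi_0'(\bar w)w=[t_1^\circ,-t_2^\circ,t_4^\circ,t_3^\circ]$. The scalar $r'$ affects only $t_2^\circ$. That coordinate is determined by the derivative of the second equation in (3), namely $\bar w^TP_0[t^\circ]+(\Pi_0\bar w)^TP_0w=0$, or

$$14t_2^\circ=8t_2+2t_3-4t_3^\circ-4t_1-4t_1^\circ. \tag{5}$$

First let $e=0$. Then

$$\tilde u=\Big[0,\ \frac{17t_2-3t_3}{14},\ \frac{3t_3-15t_2}4,\ 2t_4\Big],\qquad r=\frac{3t_3+t_4-4t_2}{112}.$$

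The first bracket coordinate of $\dot u$ is $-2r$, and its third ordinary component is $\dot u_3=(t_2-t_4)/28$. Hence

$$t_1^\circ=t_1+56r,\qquad t_3^\circ=t_3+\tfrac58(t_4-t_2),\qquad t_4^\circ=t_4.$$

Together with (5), this gives the derivative in bracket coordinates:

$$J_0=\begin{pmatrix}1&-2&3/2&1/2\\4/7&-37/28&4/7&9/28\\0&0&0&1\\0&-5/8&1&5/8\end{pmatrix}.$$

Its characteristic polynomial is $(\lambda-1)q(\lambda)/56$, where

$$q(\lambda)=56\lambda^3+39\lambda^2-27\lambda-20.$$

The roots of $q$ lie in the open unit disc by the Schur–Cohn conditions for a cubic:

$$q(1)=48>0,\quad q(-1)=-10<0,\quad 56^2-20^2>|56(-27)-39(-20)|.$$

The eigenvalue $1$ is simple. Its right eigenvector is $t=(5,2,2,2)^T$, its left eigenvector is $(10,0,-17,-32)$, and their product is $-48$.

To follow this eigenvalue, apply the derivative $J_e$ to the same $t$. Here $2t_1-w_3=2$, so $\tilde u$ changes by $-\frac e7[1,0,-1,-1]$, and $r=89e/3136$. The first bracket coordinate of $\dot u$ is now $-626e/3136$, and $\dot u_3=92e/3136$. Thus

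$$J_et=t+e\,\big(\tfrac{313}{56},\ *,\ 0,\ -\tfrac{115}{224}\big)^T+O(e^2),$$

where the starred entry is not needed. The perturbed eigenvalue is

$$1-\frac e{48}\Big(10\cdot\frac{313}{56}+32\cdot\frac{115}{224}\Big)+O(e^2)=1-\frac{675}{448}e+O(e^2).$$

The other three eigenvalues stay in the open unit disc by continuity. □

Fix such an $e$. We now add variables that create a null vector and carry the oscillation along it.

**Lemma 3.2.** *There are $N,A,\Pi,P,\ell$, with $\ker A=\operatorname{span}\{\mathbf 1\}$, and a point $v_*\in V$ at which (3) is nonsingular, such that $\Phi(v_*)=v_*$ and $\Phi'(v_*)$ has spectral radius less than one on $V$. Moreover, at $v=v_*$:*

*(a) $v_i>0$ if $P_{ii}=1$, and $v_i<0$ if $P_{ii}=0$;*

*(b) $\ell^Tv>0>\ell^T\Pi v$;*

*(c) $\alpha,\beta,\mu_1>0$ and $\mu_0\mu_2/\mu_1^2>\frac{17}{16}$;*

*(d) $(v-APu)^TPu+2\alpha>0$;*

*(e) $\mathbf 1^TPu<0$.*

*Proof.* Let $N=4+2L$, and write vectors as $(w,\omega)\in\mathbb R^4\times\mathbb R^{2L}$. Let $m'$ and $m''$ be the means of the two halves of $\omega$, and let $m=(m'+m'')/2$. Put $\pi=\frac12(7,-5,-7,9)$, so that $\pi+\Pi_0\pi=\mathbf 1$. Define $A$ as the matrix of the quadratic form

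$$(w-m'\pi-m''\Pi_0\pi)^TF(w-m'\pi-m''\Pi_0\pi)+\sum_{j=1}^{2L}(\omega_j-m)^2.$$

Since $F$ is positive definite, $\ker A=\operatorname{span}\{\mathbf 1\}$. Let $\Pi$ act as $\Pi_0$ on $w$ and exchange the halves of $\omega$. It commutes with $A$. Let $P$ act as $P_0$ on $w$ and retain the first half of $\omega$, and put $\ell=(\ell_0,0)$.

Write $V=V_1\oplus V_2$. In $V_1$, the vector $\omega$ is constant on each half. In $V_2$, we have $w=0$ and each half sums to zero.

*The subspace $V_1$.* Its elements are $(w,\frac tL\mathbf 1,\frac{t^-}L\mathbf 1)$ with $t\in\mathbb R$ and $t^-=-\mathbf 1^Tw-t$. In the coordinates $(w,t)$,

$$AP(w,t)=(G,\ t/2-\pi^TG),\qquad G=F(P_0w-t\pi/L),$$

$$\Pi(w,t)=(\Pi_0w,\ -\mathbf 1^Tw-t),$$

and the bilinear form of $P$ is $w^TP_0w'+tt'/L$. Thus $\Phi$ preserves $V_1$, and on it $\Phi$ is a smooth function of $(w,t,1/L)$ near $(\bar w,14,0)$.

At $1/L=0$, system (3) does not involve $t$, and the first component of $\Phi$ is $\Phi_0(w)$. By (4), $\pi^TFP_0\bar w=-441$ and $\pi^TFP_0\bar u=-36$. At $v=(\bar w,14)$ we obtain

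$$APv=(FP_0\bar w,448),\qquad u=(\bar u,-4),\qquad v-APu=(\Pi_0\bar w,-20).$$

Since $\mathbf 1^T\bar w=6$, this $v$ is a fixed point. The derivative there is block triangular, with diagonal blocks $\Phi_0'(\bar w)$ and $-(1-\alpha/2+\beta/4)=-\frac1{56}$.

By Lemma 3.1 and the implicit function theorem, for large $L$ there is a fixed point $v_*\in V_1$ whose coordinates tend to $(\bar w,14)$ as $L\to\infty$. The derivative on $V_1$ at $v_*$ has spectral radius less than one.

*The subspace $V_2$.* The matrices $A$, $P$ and $\Pi$ preserve $V_2$ and its orthogonal complement, and $A=I$ on $V_2$. A perturbation of $v_*$ in $V_2$ therefore changes the coefficients of (3) only to second order. Hence $\Phi'(v_*)$ acts on $V_2$ as $\Pi(I-(\alpha-\beta)P)$. The square of this map is $(1-\alpha+\beta)I$, and $1-\alpha+\beta\to-\frac{13}{14}$. This proves the assertion on the spectral radius.

*The inequalities.* For large $L$, properties (a)–(d) follow by continuity from (4). Indeed, $t\to14$, $t^-\to-20$, $\mu_0\mu_2/\mu_1^2\to\frac{686}{625}>\frac{17}{16}$, and the left side of (d) tends to $2$.

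For (e), add the identity $APu=v_*-\Pi v_*$ to its image under $\Pi$. This gives $A(Pu+\Pi Pu)=0$, so $Pu+\Pi Pu=\lambda\mathbf 1$ for some $\lambda$. A component in the first half of $\omega$ shows that $L\lambda\to-4$. Therefore $\mathbf 1^TPu=N\lambda/2<0$ for large $L$. □

These data are fixed from now on. In particular, $N$ is an absolute constant, independent of $p$ and of the other parameters of the algorithm. We have not computed a numerical value for it.

## 4. Lower bounds

For $0<\theta\le1$ and $\zeta\ge1$, consider the problem in $x=(\xi,y_1,y_2,z)\in\mathbb R^{N+3}$

$$\begin{array}{ll}\text{minimize}&f(x)=\frac12\|A^{1/2}(\xi-y_1\ell-y_2\Pi\ell)\|^2+\frac12(\theta z-\zeta)^2\\ \text{subject to}&x\ge0.\end{array} \tag{6}$$

This is a nonnegative least-squares problem with optimal value zero. Both the problem and the algorithm are invariant under the permutation $\Sigma(\xi,y_1,y_2,z)=(\Pi\xi,y_2,y_1,z)$. Define

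$$R=\frac{\mathbf 1^T\xi}N,\qquad\eta=\frac{\theta(\zeta-\theta z)}{\sqrt2},\qquad v=\frac{R^p}\eta\nabla_\xi f,\qquad Y_j=\frac{R^{3p}}\eta y_j.$$

By Lemma 3.2, there are a norm $|\cdot|$ on $V$ and numbers $\rho>0$ and $\kappa<1$ with the following property. On the closed ball $|v-v_*|\le\rho$, system (3) is nonsingular, (a)–(e) hold, and $|\Phi(v)-v_*|\le\kappa\rho$. Let $\mathcal U$ be the set defined by

$$\begin{gathered}z>0,\qquad\eta>0,\qquad R>R_*\max\{1,\eta\},\qquad|v-v_*|<\rho,\\ 0<Y_1<\nu,\qquad0<Y_2<(1-\sigma/2)\nu.\end{gathered}$$

This set is open. Every choice of $z,R,v,Y_1,Y_2$ satisfying these inequalities comes from a point $x$, because $A$ is invertible on $V=\mathbf 1^\perp$.

**Lemma 4.1.** *Let $p\ge1$. There are positive constants $\nu,R_*,c_1,c_2$, with $R_*\ge1$ and depending only on $p,\sigma,\delta_0$, such that the following holds. The set $\mathcal U$ is strictly feasible. Every step of Algorithm 2.1 from $x\in\mathcal U$ leads to a point $x^+\in\Sigma\mathcal U$, and*

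$$c_1\eta R^{-p}\le R^+-R\le1,\qquad0<z^+-z\le c_2\eta R^{-2p}. \tag{7}$$

*Proof.* The symbol $o(1)$ refers to $\nu\to0$ and $R_*\to\infty$. All estimates are uniform in $x\in\mathcal U$, in $\theta$ and $\zeta$, and in the choices of step 1. By compactness, (a)–(e) hold with uniform margins.

*The scaling.* We have $\eta R^{-p}\le1/R_*$, and so $y_1,y_2=o(1)$. Hence

$$A\xi=\eta R^{-p}v+A(y_1\ell+y_2\Pi\ell)=o(1).$$

It follows that $\xi=R\mathbf 1+o(1)>0$. For $w\in V$ and $t\in\mathbb R$, put

$$E(w,t)=\eta\,\big(R^{-p}w,\ -R^{-p}\ell^Tw,\ -R^{-p}\ell^T\Pi w,\ -\sqrt2\,t\big).$$

The gradient is $g=E(v,1)$. By (a) and (b), $W=\operatorname{diag}(W_\xi,1,y_2^{2p},1)$. Here $(W_\xi)_{ii}$ equals $\xi_i^{2p}$ if $P_{ii}=1$ and equals $1$ otherwise, so $R^{-2p}W_\xi=P+o(1)$. Set

$$Q=R^{-2p}\big(W_\xi+\ell\ell^T+y_2^{2p}\,\Pi\ell\ell^T\Pi\big)=P+o(1),\qquad\vartheta=\theta^2R^{-2p}=o(1).$$

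The definition of $f$ gives the exact identities

$$E(w,t)^TWE(w',t')=\eta^2(w^TQw'+2tt'),\qquad R^{-2p}HWE(w,t)=E(AQw,\vartheta t). \tag{8}$$

*The first two segments.* Ignore the stopping rules for a moment. The points on the first two segments of the conjugate-gradient path have the form

$$s=-R^{-2p}WE(u,\alpha-\beta\vartheta),\qquad u=\alpha v-\beta AQv.$$

In components,

$$\begin{aligned}s_\xi&=-\eta R^{-3p}W_\xi u,&s_z&=\sqrt2\,\eta R^{-2p}(\alpha-\beta\vartheta),\\ s_{y_1}&=\eta R^{-3p}\ell^Tu,&s_{y_2}&=\eta R^{-3p}y_2^{2p}\,\ell^T\Pi u.\end{aligned} \tag{9}$$

The gradient at $x+s$ is

$$g+Hs=E\big(v-AQu,\ 1-\vartheta(\alpha-\beta\vartheta)\big). \tag{10}$$

Put

$$\tilde\mu_0=v^TQv+2,\qquad\tilde\mu_1=v^TQAQv+2\vartheta,\qquad\tilde\mu_2=v^TQAQAQv+2\vartheta^2.$$

Then $\tilde\mu_j=\mu_j+o(1)$. On the first segment, $\beta=0$ and $0\le\alpha\le\tilde\mu_0/\tilde\mu_1$. Along the ray from $s^1$ in the direction $d_1$, the coefficient $\beta$ increases from zero. By conjugacy, $(g+Hs)^Td_0=0$ on this ray, which means that

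$$\alpha\tilde\mu_1-\beta\tilde\mu_2=\tilde\mu_0. \tag{11}$$

By (8) and (c),

$$\frac{r_1^TWr_1}{r_0^TWr_0}=\frac{\tilde\mu_0\tilde\mu_2}{\tilde\mu_1^2}-1>\frac1{16}\ge\epsilon_1^2.$$

So the residual test does not stop the path at $s^1$.

*The stopping point.* By (9), the bound on $y_1$ in (2) is $\ell^Tu\ge-\sigma_kY_1$. Equality in this bound, together with (11), is an $o(1)$ perturbation of the nonsingular system (3). Its solution satisfies

$$\hat\alpha=\alpha(v)+o(1),\qquad\hat\beta=\beta(v)+o(1)>0,\qquad\hat u=u(v)+o(1).$$

Let $\hat s$ be the corresponding point of the ray. On the first segment, $\ell^Tu=\alpha\ell^Tv\ge0$. On the ray, $\ell^Tu$ is affine in $\beta$ and is positive at $\beta=0$. The bound on $y_1$ therefore holds up to $\hat s$ and fails beyond it.

The other constraints in (2) are inactive up to $\hat s$. Indeed, $\alpha$, $\beta$ and $u$ are bounded on this part of the path. From (8) and (9),

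$$\|s\|=O(\eta R^{-p})=o(1),\qquad\|D^{-p}s\|=O(\eta R^{-2p})=o(1).$$

Also $s_z\ge0$, and $|s_{y_2}|/y_2=O(\eta R^{-3p}y_2^{2p-1})=o(1)$.

Finally, (8), (10) and (d) give

$$(g+H\hat s)^T\hat s=-\eta^2R^{-2p}\big\{(v-APu(v))^TPu(v)+2\alpha(v)+o(1)\big\}<0.$$

Since $(g+H\hat s)^Ts^1=0$, the derivative of $f$ along $d_1$ is still negative at $x+\hat s$. Hence $\gamma_1>\tau$, and the algorithm returns $\hat s$.

*The next iterate.* By (9),

$$R^+-R=-\eta R^{-p}\big(\mathbf 1^TPu(v)+o(1)\big)/N.$$

So (7) follows from (e), (c) and (9). We also have $R^+/R=1+o(1)$. By (10), $\eta^+/\eta=1+o(1)$ and $0<\eta^+<\eta$. In particular, $R^+>R_*\max\{1,\eta^+\}$.

At the point $\Sigma x^+$, the rescaled gradient is

$$\Big(\frac{R^+}R\Big)^p\frac\eta{\eta^+}\,\Pi(v-AQ\hat u)=\Phi(v)+o(1).$$

Its distance from $v_*$ is at most $\kappa\rho+o(1)<\rho$. The new values of $Y_1$ and $Y_2$ are, respectively,

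$$(1+o(1))Y_2<\nu,\qquad(1+o(1))(1-\sigma_k)Y_1<(1-\sigma/2)\nu,$$

and both are positive. Thus $\Sigma x^+\in\mathcal U$. □

By symmetry, a sequence started in $\mathcal U$ alternates between $\mathcal U$ and $\Sigma\mathcal U$, and (7) holds at every step. Since $R^+\le2R$, it gives

$$z^+-z\le\frac{c_2}{c_1}\,\frac{R^+-R}{R^p}\le C_0\int_R^{R^+}t^{-p}\,dt,\qquad C_0=2^pc_2/c_1.$$

Summing over the steps, we obtain

$$z_k-z_0\le C_0\int_{R_0}^{R_k}t^{-p}\,dt. \tag{12}$$

**Theorem 4.1.** *Let $p>1$ and $\epsilon\le\frac12$. On problem (6) with $\theta=\zeta=1$, there is a nonempty open set of strictly feasible starting points from which Algorithm 2.1 never stops, $\|x_k\|\to\infty$, and*

$$f(x_k)-\min f>\tfrac18,\qquad\|D_k^pg_k\|>\tfrac12\qquad\text{for all }k.$$

*Proof.* Take the points of $\mathcal U$ with $z_0<\frac14$ and $C_0R_0^{1-p}/(p-1)<\frac14$. By (12), $z_k<\frac12$ for every $k$. The $z$ component of $D_k^pg_k$ is $z_k-1$, and $f(x_k)\ge\frac12(1-z_k)^2$. This proves both inequalities.

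The numbers $\eta_k$ are bounded away from zero. If $R_k$ were bounded, (7) would bound its increments away from zero, which is impossible. Since $R_k$ increases, it tends to infinity. □

**Theorem 4.2.** *Let $p=1$. There are $c,C>0$, depending only on $\sigma$ and $\delta_0$, with the following property. For all $0<\theta\le1$ and $\zeta\ge1$, problem (6) has a nonempty open set of strictly feasible starting points with $\|x_0\|\le C\zeta$ from which Algorithm 2.1, with any $\epsilon\le\theta\zeta/4$, takes at least*

$$\exp(c\zeta/\theta)-1$$

*steps. In particular, for $0<\epsilon\le\frac14$, the choice $\zeta=1$ and $\theta=4\epsilon$ requires at least $\exp(c/(4\epsilon))-1$ steps, while the dimension, $\|M\|$, $\|h\|$ and $\|x_0\|$ are bounded independently of $\epsilon$.*

*Proof.* Take the points of $\mathcal U$ with $z_0<\frac14$ and $R_*\zeta<R_0<2R_*\zeta$. Such points exist because $0<\eta_0<\zeta$, and they satisfy $\|x_0\|\le C\zeta$.

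If the algorithm stops at $x_K$, then $\theta(\zeta-\theta z_K)\le\theta\zeta/4$. Thus $z_K-z_0\ge\zeta/(2\theta)$. By (12), $R_K\ge R_0\exp(c\zeta/\theta)$ with $c=1/(2C_0)$. By (7), $K\ge R_K-R_0\ge\exp(c\zeta/\theta)-1$. □

For $p<\frac12$, a much simpler example suffices.

**Theorem 4.3.** *Let $0<p<\frac12$ and $\epsilon\le\frac12$. For $f(y,z)=\frac12(y+1)^2+\frac12(z-1)^2$ on $y,z\ge0$, there is a nonempty open set of strictly feasible starting points from which Algorithm 2.1 never stops and $f(x_k)-\min f>\frac18$ for all $k$.*

*Proof.* Let $0<y\le y_0<1$ and $0<z<1$. Then $W=\operatorname{diag}(y^{2p},1)$ and $H=I$, so $\gamma_0\ge1$ and $\|S_k^{-1}d_0\|\le\sqrt5$. The bound on $y$ is reached at $\tau=\sigma_ky^{1-2p}/(1+y)$.

For small $y_0$ we have $\tau<\min\{1,\delta_0/\sqrt5\}$, and the path stops there. Thus $y^+\le(1-\sigma)y$ and $z^+=z+\tau(1-z)$. By induction,

$$z_k-z_0\le\frac{y_0^{1-2p}}{1-(1-\sigma)^{1-2p}}.$$

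If $z_0<\frac14$ and $y_0$ is small enough, then $z_k<\frac12$ for all $k$, and both assertions follow. □

## 5. Global convergence result

We use the following theorem of Stewart [10] and Todd [12]. If $M_1$ has full row rank, then

$$\chi=\sup_W\|WM_1^T(M_1WM_1^T)^{-1}\|<\infty,$$

where $W$ ranges over all positive definite diagonal matrices. We take $M_1$ to be a maximal set of independent rows of $M$, and write $\Delta_k=f(x_k)-f(x_{k+1})$.

**Lemma 5.1.** *Every step of Algorithm 2.1 on problem (1) satisfies $\Delta_k\ge\|s_k\|^2/(2\chi^2)$.*

*Proof.* We have $s_k=\sum_it_id_i$ with $0\le t_i\le\gamma_i$. By conjugacy,

$$(g_k+Hs_k)^Td_i=(t_i-\gamma_i)\,d_i^THd_i\le0.$$

Hence

$$\Delta_k=-(g_k+Hs_k)^Ts_k+\tfrac12\|Ms_k\|^2\ge\tfrac12\|Ms_k\|^2.$$

All residuals $r_i$ lie in $\operatorname{range}(M_1^T)$, so $s_k\in W_k\operatorname{range}(M_1^T)$. Therefore $s_k=W_kM_1^T(M_1W_kM_1^T)^{-1}M_1s_k$, and $\|s_k\|\le\chi\|Ms_k\|$. □

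Put $f_0=f(x_0)$. Let $B_0$ be the largest of $1$, $\|M\|\sqrt{2f_0}$, $(\epsilon/\delta_0)^2$, and the distances from the components of $x_0$ to their finite bounds.

**Theorem 5.1.** *Let $\frac12\le p\le1$. On any problem (1), Algorithm 2.1 with $\epsilon>0$ stops after at most $Cf_0B^{2p}/\epsilon^2$ steps, where $C$ depends only on $M$ and $\sigma$, and*

$$B=\begin{cases}\big(B_0^{1-p}+(1-p)\,Cf_0/\epsilon\big)^{1/(1-p)}&\text{if }p<1,\\ B_0\exp(Cf_0/\epsilon)&\text{if }p=1.\end{cases}$$

*With $\epsilon=0$, the algorithm either stops at a minimizer or satisfies $f(x_k)\to\min f$.*

*Proof.* Let $\epsilon>0$ and $B_k=B_0+\sum_{j<k}\|s_j\|$. Then $\|D_k\|\le B_k$ and $\|g_k\|\le B_k$. Write $\hat g=D_k^pg_k$ and suppose that $\|\hat g\|>\epsilon$.

The first segment alone decreases $f$ by at least $\frac12\min\{\gamma_0,\tau\}\|\hat g\|^2$. We have $\gamma_0\ge\|M\|^{-2}B_k^{-2p}$. Since $p\ge\frac12$, we also have $(D_k)_{ii}^{2p-1}|(g_k)_i|\le B_k^{2p}$, so the bounds allow the step length $\sigma B_k^{-2p}$. The trust region allows the length $\delta_0/(B_k^p\|\hat g\|)$, and $\delta_0\ge\epsilon B_k^{-p}$. These estimates give

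$$\Delta_k\ge\tfrac12\min\{\|M\|^{-2},\sigma\}\,\epsilon^2B_k^{-2p}. \tag{13}$$

The geometric mean of (13) and the bound of Lemma 5.1 yields

$$\Delta_k\ge\frac\epsilon C\,\frac{\|s_k\|}{B_k^p}\ge\frac\epsilon C\int_{B_k}^{B_{k+1}}t^{-p}\,dt.$$

If $K$ steps are taken, then $\int_{B_0}^{B_K}t^{-p}dt\le Cf_0/\epsilon$, so $B_K\le B$. Summing (13), and enlarging $C$ if necessary, bounds $K$ as claimed.

Now let $\epsilon=0$. A point at which the algorithm stops is a KKT point, hence a minimizer. If it never stops, the first part, applied with every positive tolerance, gives a subsequence on which $D_k^pg_k\to0$. The residuals $Mx_k-h$ are bounded, so we may assume that they converge to some $\bar r$ on this subsequence.

Put $\bar g=M^T\bar r$. If $\bar g_i>0$, then $(D_k)_{ii}\to0$, so $a_i$ is finite and $(x_k)_i\to a_i$. Likewise, $(x_k)_i\to b_i<\infty$ if $\bar g_i<0$. For every feasible $x$, taking limits on the subsequence,

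$$f(x)\ge\tfrac12\|\bar r\|^2+\bar r^T(Mx-h-\bar r)=\lim f(x_k)+\lim\bar g^T(x-x_k)\ge\lim f(x_k).$$

Since $f(x_k)$ is decreasing, the whole sequence of values tends to the minimum. □

## 6. Conclusions

Theorems 4.1, 4.3 and 5.1 show that Algorithm 2.1 converges in value on all problems (1), from all strictly feasible points, exactly when $\frac12\le p\le1$. Thus the convergence theorem of [3] cannot be extended to $p<\frac12$. For $p>1$, its compactness hypothesis cannot be removed, even for a convex quadratic with an exact model. The choice between a scaled and an unscaled trust region affects neither statement.

At $p=1$, the exponential in Theorem 5.1 is necessary. Take $\theta=1$ in (6), so that $M$ is fixed, and let $\epsilon=\zeta/4$. For the starting points of Theorem 4.2, $f_0/\epsilon=\Theta(\zeta)$ and $B_0=O(\zeta^2)$. The two theorems then show that the number of steps is $\exp(\Theta(f_0/\epsilon))$ as $\zeta\to\infty$.

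The failures for $p\ge1$ are caused by the large entries of $D$, and they have a simple remedy. Replace each $D_{ii}$ by $\min\{1,D_{ii}\}$, both in the steps and in the stopping test. For every $p\ge\frac12$, the three step lengths used to prove (13) are then at least $\|M\|^{-2}$, $\sigma/\|g_k\|$ and $\delta_0/\|g_k\|$. Since $\|g_k\|\le\|M\|\sqrt{2f_0}$, the modified algorithm stops on (1) within $O(\epsilon^{-2})$ steps, with a constant depending only on $\|M\|$, $f_0$, $\sigma$ and $\delta_0$. Theorem 4.2 shows that the original scaling with $p=1$ admits no polynomial bound that is uniform over bounded data.
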